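\documentclass[british]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{babel}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Qh}{\widehat{\mathbb{Q}}}
\newcommand{\nuh}{\widehat{\nu}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\setX}{\mathcal{X}}
\newcommand{\setE}{\mathcal{E}}
\newcommand{\ui}{[0,1)}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Dst}{D^\star}
\newcommand{\bigO}{\mathcal{O}}

\begin{document}

\title{A Short Proof that Sequential Quasi-Monte Carlo Beats the Monte Carlo Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a one-page proof of the theorem of \citet{GC} that SQMC (sequential
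quasi-Monte Carlo), run with $N$ particles and scrambled $(t,s)$-sequences, has
error $o(N^{-1/2})$. For certain indicator functions, sorting the particles makes
the error of one iteration at most the star discrepancy of the point set. A
monotone class argument then gives the rate for all bounded functions. The proof
needs neither a prior consistency result nor the geometry of the Hilbert curve.
It applies to measurable transitions, bounded measurable weights and test
functions, and any one-to-one measurable sorting key. We also give short proofs
of the other two convergence theorems of Gerber and Chopin.

Key-words: Array-RQMC; Monotone class theorem; Particle filtering; Scrambled
sequences; Sequential quasi-Monte Carlo
\end{abstract}

\section{Introduction}

A particle filter approximates a sequence of distributions $\Q_0,\ldots,\Q_T$ by
$N$ weighted points, which it resamples, moves and reweights at each iteration.
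With independent random inputs its error is of order $N^{-1/2}$. The SQMC
algorithm of \citet{GC}, hereafter GC, sorts the particles along the Hilbert
curve, and then drives both the resampling and the move with one low-discrepancy
point set. The main theoretical claim of GC is their Theorem~7: with scrambled
sequences as inputs, the mean absolute error is $o(N^{-1/2})$ and the variance
is $o(N^{-1})$.

The purpose of this paper is to prove that theorem simply. We first recall the
facts on RQMC (randomised quasi-Monte Carlo) that we use, and then compare our
argument with earlier ones.

\subsection{Introduction to scrambled sequences}\label{sub:rqmc}

An \emph{anchored box} is a product of $s$ subintervals of $\ui$, each of which
is empty or contains $0$. The star discrepancy of points $\bu^{1:N}$ in $\ui^s$ is
\[
\Dst(\bu^{1:N})=\sup_{A}\left|\frac1N\sum_{n=1}^N\ind_A(\bu^n)-\lambda_s(A)\right|,
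\]
where $A$ ranges over anchored boxes and $\lambda_s$ is Lebesgue measure.
(By monotone limits, closed boxes alone give the same supremum.)

Let $\bu^{1:N}$ be the first $N$ points of a $(t,s)$-sequence in base $b$,
scrambled as in \citet{Owen95}; in this expression $t$ is a quality parameter,
unrelated to time. Each point is uniform on $\ui^s$, and the scrambled sequence
is almost surely a $(t,s)$-sequence \citep{Owen95}. For a constant $C$ depending
only on $(t,s,b)$, and for $N\geq2$,
\begin{align}
\Dst(\bu^{1:N})&\leq C\,\frac{(\log N)^s}{N}\quad\text{almost surely},
\label{eq:disc}\\
\var\left(\frac1N\sum_{n=1}^Nf(\bu^n)\right)&\leq \frac{C}{N}\,\lambda_s(f^2)
\quad\text{for all }f\in L_2(\lambda_s).\label{eq:owen}
\end{align}
For \eqref{eq:disc} see \citet[Section 4.1]{Nied}. Inequality \eqref{eq:owen} is
due to \citet{Owen97,Owen98} when $N=cb^m$, $1\leq c<b$. For general $N$ it
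follows from \citet{HY}; see \citet[Section 3.1]{Gerber15}.

We use nothing else about scrambling. Neither inequality involves particles. The
second also holds for independent points, and it is among the hypotheses of
GC's theorem.

\subsection{Background, plan and notations}

The difficulty with SQMC is that the integrand at time $t$ depends on the
particles of time $t-1$, so it is random and changes with $N$. GC handle this by
showing that it converges. They prove results on importance sampling and on the
image of a measure under the Hilbert curve, and extend a covering argument of
\citet{HM} (their Theorems 1--4). From these they obtain consistency (Theorem~5)
and the Monte Carlo rate (Theorem~6). Finally they prove convergence of the
quantile functions of the particles, and pass to the limit in Owen's Haar
expansion of the variance. \citet{Gerber15} removes the restriction $N=cb^m$ by
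refining this last step. We know of no other proof.

Later work gives explicit rates in more special settings. \citet{Li} treat
Lipschitz models with a purpose-built point set, \citet{Gerber25} a univariate
linear Gaussian model, and \citet{Du} unweighted Metropolis--Hastings chains under
variation and boundary conditions. These results do not contain GC's Theorem~7,
which \citet[Section 2.6]{HoOwen} quote as the best proven rate for
Hilbert-sorted array-RQMC.

Our proof does not study the limit of the integrand. We regard the asymptotic
error of one iteration, scaled by $N^{1/2}$, as a seminorm on functions of the
pair (ancestor, uniform input). By \eqref{eq:owen} this seminorm is dominated by
a fixed $L_2$ norm. By \eqref{eq:disc} it vanishes on the indicators of a
generating $\pi$-system. Hence it is zero.

The ingredients have precedents. That sorting turns half-lines into intervals of
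inputs underlies the univariate analysis of array-RQMC \citep{LT,LLT} and of
ordered resampling \citep[Section 4]{GCW}. \citet{Webber} studies stratified
resampling after sorting by a general real key. Combining a uniform bound with
convergence on a dense class is the classical way to study quadrature rules
\citep{Polya}. The induction on time and the treatment of the normalisation are
standard for particle filters \citep[e.g.][]{CD}, and GC use them too. What we
believe to be new is the seminorm argument, and with it the removal of all
continuity assumptions.

Section~\ref{sec:sqmc} defines the algorithm. Section~\ref{sec:conv} states the
results, of which Theorem~\ref{thm:main} is the main one. Section~\ref{sec:ext}
draws some consequences and Section~\ref{sec:concl} discusses what remains open.
Proofs are in the Appendix; that of Theorem~\ref{thm:main} consists of
Sections~\ref{app:lem} and~\ref{app:main} only.

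We write $a{:}b$ for $\{a,\ldots,b\}$, $\mu(f)$ for $\int f\,\dd\mu$,
$\|f\|_\infty$ for the supremum norm, and $\|Y\|_2=(\E Y^2)^{1/2}$ for a random
variable $Y$. Inequalities between vectors are componentwise. Limits are taken
as $N\to\infty$ along any fixed infinite set of integers, and assumptions on the
point sets are needed only for $N$ in that set.

\section{SQMC}\label{sec:sqmc}

\subsection{Feynman--Kac formalisation}

Let $\setX\subset\R^d$ be a Borel set, and let $\setE=\setX\times\ui^k$, where $k$
is the number of uniform variates used in one move (GC take $k=d$). For
$t\in0{:}T$ we are given a Borel map $\Gamma_t:\setE\to\setX$ and a bounded Borel
weight function $G_t:\setX^2\to[0,\infty)$. The transition kernel $m_t(\bx,\cdot)$
is the law of $\Gamma_t(\bx,\bv)$ for uniform $\bv$. At time $0$ the first
argument of $\Gamma_0$ and $G_0$ is a dummy; we fix $\bx_*\in\setX$ and put
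$\Q_{-1}=\delta_{\bx_*}$.

Let $g_t(\bx,\bv)=G_t(\bx,\Gamma_t(\bx,\bv))$. The target distributions are
defined recursively by
\begin{equation}\label{eq:target}
\nu_t=\Q_{t-1}\otimes\lambda_k,\qquad \ell_t=\nu_t(g_t),\qquad
\Q_t(\varphi)=\frac{\nu_t\big(g_t\cdot(\varphi\circ\Gamma_t)\big)}{\ell_t},
\end{equation}
where $\ell_t>0$ is assumed so that they exist. These are the distributions $\Q_t$
of GC, with normalising constants $Z_t=\ell_0\cdots\ell_t$.

\subsection{Sorting keys and the Hilbert curve}

A \emph{key} is a one-to-one Borel map $h:\setX\to[0,1]$. The convergence theorems
of GC concern $\setX=\ui^d$ and the \emph{Hilbert key}, a Borel map such that
\begin{equation}\label{eq:hilbert}
H(h(\bx))=\bx,
\end{equation}
where $H:[0,1]\to[0,1]^d$ is the Hilbert curve, a continuous surjection
\citep[see][Proposition 2]{GCW}. For $d=1$, both maps are the identity.

For every key, $\bx$ is a Borel function of $h(\bx)$. For the Hilbert key this is
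\eqref{eq:hilbert}. In general it follows from the Lusin--Souslin theorem, by
which a one-to-one Borel map between standard Borel spaces sends Borel sets to
Borel sets \citep[Section 15.A]{Kechris}.

\subsection{The algorithm}

Iteration $t$ uses points $\bu_t^{1:N}$ in $\ui^{d_t}$, where $d_0=k$ and
$d_t=k+1$ for $t\geq1$. Put $\Qh_{-1}^N=\delta_{\bx_*}$ and, for $t\in0{:}T$,
proceed as follows.
\begin{description}
\item[(a)] If $t=0$, let $\Phi_0^N(\bv)=(\bx_*,\bv)$. If $t\geq1$, let $\sigma$ be
the permutation that sorts $\bx_{t-1}^{1:N}$ by increasing key, ties being broken
by index. For $(u,\bv)\in\ui\times\ui^k$, let
\[
j(u)=\min\Big\{j\in1{:}N:\ \sum_{i=1}^{j}W_{t-1}^{\sigma(i)}\geq u\Big\},\qquad
\Phi_t^N(u,\bv)=\big(\bx_{t-1}^{\sigma(j(u))},\bv\big).
\]
\item[(b)] For $n\in1{:}N$, set $\bx_t^n=\Gamma_t(\Phi_t^N(\bu_t^n))$ and
$w_t^n=g_t(\Phi_t^N(\bu_t^n))$.
\item[(c)] Set $W_t^n=w_t^n/\sum_mw_t^m$ and
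$\Qh_t^N=\sum_nW_t^n\delta_{\bx_t^n}$. If all the $w_t^n$ vanish, set $W_t^n=1/N$.
\end{description}
With the Hilbert key this is Algorithm~3 of GC. They also sort the input points by
first coordinate, which only relabels the new particles.

\subsection{The error of one iteration}

Introduce the random quantities
\[
\nu_t^N=\Qh_{t-1}^N\otimes\lambda_k,\qquad
\nuh_t^N=\frac1N\sum_{n=1}^N\delta_{\Phi_t^N(\bu_t^n)},\qquad
\ell_t^N=\nuh_t^N(g_t).
\]
The \emph{local error} is $e_t^N=\nuh_t^N-\nu_t^N$, and the \emph{total error} is
$\Delta_t^N=\Qh_t^N-\Q_t$. Two identities connect them. First, with
$\bar f(\bx)=\int f(\bx,\bv)\,\dd\bv$,
\begin{equation}\label{eq:split}
\nuh_t^N(f)-\nu_t(f)=e_t^N(f)+\Delta_{t-1}^N(\bar f).
\end{equation}
Second, with $f_\varphi=g_t\cdot\{\varphi\circ\Gamma_t-\Q_t(\varphi)\}$, Step (c)
and \eqref{eq:target} give
\begin{equation}\label{eq:ratio}
\ell_t^N\,\Delta_t^N(\varphi)=\nuh_t^N(f_\varphi),\qquad \nu_t(f_\varphi)=0.
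\end{equation}
If all the weights vanish, the first equality in \eqref{eq:ratio} reads $0=0$.

\section{Convergence study}\label{sec:conv}

The setting is that of Section~\ref{sec:sqmc} throughout. For random point sets
we use the following assumption, in which $r(N)$ is a given positive sequence.
\begin{description}
\item[(V)] For each $N$, the point sets $\bu_0^{1:N},\ldots,\bu_T^{1:N}$ are
independent and each $\bu_t^n$ is uniform. There is a constant $C$ such that, for
all $t$, $N$ and $f\in L_2(\lambda_{d_t})$,
\[
\var\left(\frac1N\sum_{n=1}^Nf(\bu_t^n)\right)\leq C\,r(N)\,\lambda_{d_t}(f^2).
\]
\end{description}

\subsection{Preliminary results: sorting and discrepancy}

Let $\mathcal B$ be the class of sets
\[
\{(\bx,\bv)\in\setE:\ h(\bx)\leq a,\ \bv\leq\bz\},\qquad (a,\bz)\in[0,1]^{1+k}.
\]

\begin{lem}\label{lem:local}
The local error satisfies the following two bounds.
\begin{enumerate}
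\item For any point sets and any $B\in\mathcal B$,
$|e_t^N(\ind_B)|\leq\Dst(\bu_t^{1:N})$.
\item Under (V), $\|e_t^N(f)\|_2^2\leq C\,r(N)\,\E[\nu_t^N(f^2)]$ for every Borel
$f:\setE\to\R$ such that the right-hand side is finite.
\end{enumerate}
\end{lem}
The proof is in Section~\ref{app:lem}. The first bound is the only place where
the sort is used.

\subsection{Consistency}

Call the model \emph{continuous} if $\setX=\ui^d$, $h$ is the Hilbert key, and all
the $\Gamma_t$ and $G_t$ are continuous.

GC take $G_t$ continuous and use the inverse transform method. That is, $k=d$ and
$\Gamma_t(\bx,\bv)=(y_1,\ldots,y_d)$, where
\[
y_i=\inf\{y\in\ui:\ F_{t,i}(\bx,y_{1:i-1},y)\geq v_i\}
\]
and $F_{t,i}(\bx,y_{1:i-1},\cdot)$ is the distribution function of component $i$
under $m_t(\bx,\cdot)$, given the preceding components. They assume that each
$F_{t,i}$ is Lipschitz, and strictly increasing in its last argument. By the next
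lemma, their models are continuous.

\begin{lem}\label{lem:inverse}
If each $F_{t,i}$ is continuous, and strictly increasing in its last argument,
then the inverse transform $\Gamma_t$ is continuous on $\setE$.
\end{lem}

Let $\|\mu\|_{\mathrm E}$ be the supremum of $|\mu(A)|$ over closed boxes
$A\subset\ui^d$.

\begin{thm}\label{thm:cons}
Suppose that the model is continuous, and that the point sets are deterministic
with $\Dst(\bu_t^{1:N})\to0$ for all $t\in0{:}T$. Then, for all $t\in0{:}T$,
$\ell_t^N\to\ell_t$ and $\Qh_t^N\to\Q_t$ weakly. If $\Q_t$ has a Lebesgue density,
then $\|\Qh_t^N-\Q_t\|_{\mathrm E}\to0$.
\end{thm}
Both statements are proved in Section~\ref{app:cons}. Together they contain
Theorem~5 of GC, which also requires distinct particles and positive bounded
densities.

\subsection{Stochastic bounds}

The first bound allows unbounded test functions.

\begin{thm}\label{thm:L2}
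Suppose that the model is continuous, that (V) holds, and that
$\max_t\Dst(\bu_t^{1:N})\leq\epsilon_N$ almost surely, for constants
$\epsilon_N\to0$. Then there are constants $N_0$ and $c_t$ such that, for all
$N\geq N_0$, $t\in0{:}T$ and $\varphi\in L_2(\Q_t)$,
\begin{equation}\label{eq:L2}
\big\|\Qh_t^N(\varphi)-\Q_t(\varphi)\big\|_2\leq c_t\,r(N)^{1/2}\,\Q_t(\varphi^2)^{1/2}.
\end{equation}
\end{thm}
The proof is in Section~\ref{app:L2}. The left-hand side bounds both the mean
absolute error and the standard deviation of $\Qh_t^N(\varphi)$, so this contains
Theorem~6 of GC.

We come to the main result. It does not require a continuous model, and its proof
uses neither of the two preceding theorems.

\begin{thm}\label{thm:main}
Let $h$ be any key. Suppose that (V) holds with $r(N)=1/N$, and that
\begin{equation}\label{eq:D}
\|\Dst(\bu_t^{1:N})\|_2=o(N^{-1/2}),\qquad t\in0{:}T.
\end{equation}
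Then, for all $t\in0{:}T$ and all bounded Borel $\varphi:\setX\to\R$,
\[
\big\|\Qh_t^N(\varphi)-\Q_t(\varphi)\big\|_2=o(N^{-1/2}).
\]
In particular, $\E|\Qh_t^N(\varphi)-\Q_t(\varphi)|=o(N^{-1/2})$ and
$\var(\Qh_t^N(\varphi))=o(N^{-1})$.
\end{thm}
The proof is in Section~\ref{app:main}.

By \eqref{eq:disc} and \eqref{eq:owen}, independently scrambled $(t,s)$-sequences
satisfy both hypotheses. Theorem~\ref{thm:main} therefore contains Theorem~7 of
GC, and its extension to all $N$ by \citet{Gerber15}. It dispenses with the bounded
state space, the inverse transform method, the Lipschitz condition, the
continuity of $G_t$ and $\varphi$, and the conditions on the density of $\Q_t$.

It also dispenses with the Hilbert curve. \citet[Section 2.6.3]{CG} remark that
the original proofs would be hard to adapt to other curves. Theorem~\ref{thm:main}
covers, for instance, the Z-order key on $\ui^d$, which interleaves the binary
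digits of the coordinates.

\section{Extensions}\label{sec:ext}

In this section the point sets satisfy the hypotheses of Theorem~\ref{thm:main}.

\subsection{Estimation of the evidence}

SQMC estimates $Z_t$ by $Z_t^N=\ell_0^N\cdots\ell_t^N$. Equation \eqref{eq:step}
of the Appendix, with $f=g_t$, gives $\|\ell_t^N-\ell_t\|_2=o(N^{-1/2})$ for every
$t$. Both $\ell_t^N$ and $\ell_t$ lie in $[0,\|G_t\|_\infty]$, so telescoping the
product yields $\|Z_t^N-Z_t\|_2=o(N^{-1/2})$.

\subsection{Unbounded test functions, array-RQMC}

Whenever \eqref{eq:L2} holds with $r(N)=1/N$, Theorem~\ref{thm:main} extends to
all $\varphi\in L_2(\Q_t)$. Indeed, apply that theorem to
$\varphi\ind_{\{|\varphi|\leq M\}}$ and \eqref{eq:L2} to the remainder. This gives
\[
\limsup_N N^{1/2}\|\Delta_t^N(\varphi)\|_2\leq
c_t\,\Q_t\big(\varphi^2\ind_{\{|\varphi|>M\}}\big)^{1/2},
\]
which tends to $0$ as $M\to\infty$. The extension thus applies to every continuous
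model driven by scrambled sequences.

When $G_t\equiv1$, SQMC is a version of the array-RQMC algorithm of \citet{LLT}.
Then $\ell_t^N=\ell_t=1$, so inequality \eqref{eq:lower} of the Appendix is
automatic, and the rest of the proof of \eqref{eq:L2} uses only (V). Hence this
version of array-RQMC has mean square error $o(N^{-1})$ for all Borel transitions,
all keys and all square integrable test functions.

\section{Conclusion and future work}\label{sec:concl}

SQMC improves on the Monte Carlo rate as soon as the key determines the state,
the discrepancy is $o(N^{-1/2})$, and the point sets have at most a constant times
the Monte Carlo variance. Our argument is qualitative. Like the original one, it
gives no explicit exponent and no uniformity in time. Nor does it say that all
keys are equally good: the locality of the Hilbert curve and the smoothness of
the model should matter for the actual rate, as they do in \citet{Li}. One route
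to such rates would be to quantify the approximation of the integrands by
combinations of indicators of sets in $\mathcal B$.

\begin{thebibliography}{99}

\bibitem[Billingsley(1999)]{Bill}
Billingsley, P. (1999). \emph{Convergence of Probability Measures}, 2nd edition. Wiley.

\bibitem[Chopin and Gerber(2017)]{CG}
Chopin, N. and Gerber, M. (2017). Sequential quasi-Monte Carlo: introduction for
non-experts, dimension reduction, application to partly observed diffusion
processes. arXiv:1706.05305.

\bibitem[Crisan and Doucet(2002)]{CD}
Crisan, D. and Doucet, A. (2002). A survey of convergence results on particle
filtering methods for practitioners. \emph{IEEE Trans. Signal Process.}, 50:736--746.

\bibitem[Du et~al.(2026)]{Du}
Du, J., Dick, J., Pan, Z. and Zhu, H. (2026). Fixed-horizon error rates for
Array-RQMC Metropolis--Hastings. arXiv:2610.36431.

\bibitem[Gerber(2015)]{Gerber15}
Gerber, M. (2015). On integration methods based on scrambled nets of arbitrary
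size. \emph{J. Complexity}, 31:798--816. arXiv:1408.2773.

\bibitem[Gerber(2025)]{Gerber25}
Gerber, M. (2025). Safety of particle filters: some results on the time evolution
of particle filter estimates. arXiv:2503.21334.

\bibitem[Gerber and Chopin(2015)]{GC}
Gerber, M. and Chopin, N. (2015). Sequential quasi Monte Carlo.
\emph{J. R. Stat. Soc. B}, 77:509--579. arXiv:1402.4039.

\bibitem[Gerber et~al.(2019)]{GCW}
Gerber, M., Chopin, N. and Whiteley, N. (2019). Negative association, ordering and
convergence of resampling methods. \emph{Ann. Statist.}, 47:2236--2260.

\bibitem[Hickernell and Yue(2001)]{HY}
Hickernell, F.~J. and Yue, R.-X. (2001). The mean square discrepancy of scrambled
$(t,s)$-sequences. \emph{SIAM J. Numer. Anal.}, 38:1089--1112.

\bibitem[Hlawka and M\"uck(1972)]{HM}
Hlawka, E. and M\"uck, R. (1972). \"Uber eine Transformation von gleichverteilten
Folgen II. \emph{Computing}, 9:127--138.

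\bibitem[Ho and Owen(2026)]{HoOwen}
Ho, V.~N.~P. and Owen, A.~B. (2026). Walk on spheres and Array-RQMC. arXiv:2605.12844.

\bibitem[Kechris(1995)]{Kechris}
Kechris, A.~S. (1995). \emph{Classical Descriptive Set Theory}. Springer.

\bibitem[L\'ecot and Tuffin(2004)]{LT}
L\'ecot, C. and Tuffin, B. (2004). Quasi-Monte Carlo methods for estimating
transient measures of discrete time Markov chains. In \emph{Monte Carlo and
Quasi-Monte Carlo Methods 2002}, pages 329--343. Springer.

\bibitem[L'Ecuyer et~al.(2008)]{LLT}
L'Ecuyer, P., L\'ecot, C. and Tuffin, B. (2008). A randomized quasi-Monte Carlo
simulation method for Markov chains. \emph{Oper. Res.}, 56:958--975.

\bibitem[Li et~al.(2020)]{Li}
Li, Y., Wang, W., Deng, K. and Liu, J.~S. (2020). Stratification and optimal
resampling for sequential Monte Carlo. arXiv:2004.01975.

\bibitem[Niederreiter(1992)]{Nied}
Niederreiter, H. (1992). \emph{Random Number Generation and Quasi-Monte Carlo
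Methods}. SIAM.

\bibitem[Owen(1995)]{Owen95}
Owen, A.~B. (1995). Randomly permuted $(t,m,s)$-nets and $(t,s)$-sequences. In
\emph{Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing}, pages
299--317. Springer.

\bibitem[Owen(1997)]{Owen97}
Owen, A.~B. (1997). Monte Carlo variance of scrambled net quadrature.
\emph{SIAM J. Numer. Anal.}, 34:1884--1910.

\bibitem[Owen(1998)]{Owen98}
Owen, A.~B. (1998). Scrambling Sobol' and Niederreiter--Xing points.
\emph{J. Complexity}, 14:466--489.

\bibitem[P\'olya(1933)]{Polya}
P\'olya, G. (1933). \"Uber die Konvergenz von Quadraturverfahren.
\emph{Math. Z.}, 37:264--286.

\bibitem[van~der Vaart(1998)]{vdV}
van der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Webber(2019)]{Webber}
Webber, R.~J. (2019). Unifying sequential Monte Carlo with resampling matrices.
arXiv:1903.12583.

\bibitem[Williams(1991)]{Williams}
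Williams, D. (1991). \emph{Probability with Martingales}. Cambridge University Press.

\end{thebibliography}

\appendix

\section{Proofs}

\subsection{Sorting and discrepancy: proof of Lemma~\ref{lem:local}}\label{app:lem}

For $t\geq1$, the set $\{u:j(u)=i\}$ has length $W_{t-1}^{\sigma(i)}$, so
$\Phi_t^N$ maps $\lambda_{d_t}$ to $\nu_t^N$. The same is clearly true for $t=0$.
Thus
\begin{equation}\label{eq:quad}
e_t^N(f)=\frac1N\sum_{n=1}^N(f\circ\Phi_t^N)(\bu_t^n)-\lambda_{d_t}(f\circ\Phi_t^N).
\end{equation}

For $t\geq1$, the map $u\mapsto h(\bx_{t-1}^{\sigma(j(u))})$ is non-decreasing, and
for $t=0$ the ancestor is constant. In both cases the preimage of
$B\in\mathcal B$ under $\Phi_t^N$ is an anchored box. With \eqref{eq:quad}, this
proves the first bound.

For the second, condition on the point sets used before time $t$. This fixes
$\Phi_t^N$ and leaves the law of $\bu_t^{1:N}$ unchanged. By (V), the right-hand
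side of \eqref{eq:quad} has conditional mean zero and conditional variance at most
\[
C\,r(N)\,\lambda_{d_t}(f^2\circ\Phi_t^N)=C\,r(N)\,\nu_t^N(f^2).
\]
Now take expectations.\qed

\subsection{The rate $o(N^{-1/2})$: proof of Theorem~\ref{thm:main}}\label{app:main}

We use induction on $t$, starting from $\Delta_{-1}^N=0$. Assume that
$\|\Delta_{t-1}^N(\varphi)\|_2=o(N^{-1/2})$ for every bounded Borel $\varphi$.
For bounded Borel $f:\setE\to\R$, define
\[
p(f)=\limsup_{N}N^{1/2}\|e_t^N(f)\|_2.
\]
The inductive hypothesis, applied to $\bx\mapsto\int f(\bx,\bv)^2\,\dd\bv$, gives
$\E[\nu_t^N(f^2)]\to\nu_t(f^2)$. Lemma~\ref{lem:local} and \eqref{eq:D} therefore
yield
\begin{equation}\label{eq:p}
p(\ind_B)=0\quad(B\in\mathcal B),\qquad\qquad p(f)^2\leq C\,\nu_t(f^2).
\end{equation}

Since $p$ is a seminorm, $\mathcal H=\{f:p(f)=0\}$ is a vector space. It is closed
under bounded pointwise limits: if $f_m\in\mathcal H$ and $f_m\to f$ boundedly,
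then by \eqref{eq:p} and dominated convergence
\[
p(f)^2\leq p(f-f_m)^2\leq C\,\nu_t\big((f-f_m)^2\big)\to0.
\]
The class $\mathcal B$ contains $\setE$ and is closed under intersection. It
generates the Borel $\sigma$-field of $\setE$, because $\bx$ is a Borel function
of $h(\bx)$. As $\mathcal H$ contains the indicators of the sets in $\mathcal B$,
the monotone class theorem \citep[Section 3.14]{Williams} shows that it contains
every bounded Borel function. By \eqref{eq:split} and the inductive hypothesis,
\begin{equation}\label{eq:step}
\|\nuh_t^N(f)-\nu_t(f)\|_2=o(N^{-1/2})\quad\text{for every bounded Borel }f.
\end{equation}

Finally, let $\varphi$ be bounded and Borel. By \eqref{eq:ratio},
\[
\ell_t\,\Delta_t^N(\varphi)
=\big\{\nuh_t^N(f_\varphi)-\nu_t(f_\varphi)\big\}
-\big\{\nuh_t^N(g_t)-\nu_t(g_t)\big\}\,\Delta_t^N(\varphi).
\]
Both terms in braces are covered by \eqref{eq:step}, while
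$|\Delta_t^N(\varphi)|\leq2\|\varphi\|_\infty$ and $\ell_t>0$. Hence
$\|\Delta_t^N(\varphi)\|_2=o(N^{-1/2})$, which completes the induction.\qed

\subsection{Consistency: Lemma~\ref{lem:inverse} and Theorem~\ref{thm:cons}}\label{app:cons}

\subsubsection{Proof of Lemma~\ref{lem:inverse}}

Write $\theta=(\bx,y_{1:i-1})$ and regard $y_i\in\ui$ as a function of
$(\theta,v_i)$. For $c\in(0,1)$, continuity and strict monotonicity in the last
argument give
\[
\{y_i>c\}=\{F_{t,i}(\theta,c)<v_i\},\qquad \{y_i<c\}=\{F_{t,i}(\theta,c)>v_i\}.
\]
These sets are open, so $y_i$ is continuous in $(\theta,v_i)$. By induction on
$i$, it is continuous in $(\bx,\bv)$.\qed

\subsubsection{Proof of Theorem~\ref{thm:cons}}

Assume that $\Qh_{t-1}^N\to\Q_{t-1}$ weakly, which is trivial for $t=0$. Let $f$
be bounded and uniformly continuous on $\setE$, and extend it continuously to
$[0,1]^{d+k}$. The function $(a,\bv)\mapsto f(H(a),\bv)$ is continuous on
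$[0,1]^{1+k}$. It is thus a uniform limit of step functions whose cells are
products of the intervals $[0,1/m],(1/m,2/m],\ldots,(1-1/m,1]$. Each such step
function is a linear combination of indicators of closed boxes with a corner at
the origin.

Substitute $a=h(\bx)$ and use \eqref{eq:hilbert}. For any $\epsilon>0$ we obtain a
finite sum $\sum_i\alpha_i\ind_{B_i}$, with $B_i\in\mathcal B$, that is uniformly
within $\epsilon$ of $f$. By Lemma~\ref{lem:local},
\[
|e_t^N(f)|\leq2\epsilon+\Dst(\bu_t^{1:N})\sum_i|\alpha_i|,
\]
and so $e_t^N(f)\to0$. Since $\bar f$ is bounded and continuous, \eqref{eq:split}
gives $\nuh_t^N(f)\to\nu_t(f)$.

Bounded uniformly continuous functions determine weak convergence on a metric
space \citep[Theorem 2.1]{Bill}, so $\nuh_t^N\to\nu_t$ weakly on $\setE$. Testing
against $g_t$ gives $\ell_t^N\to\ell_t>0$. For bounded continuous $\varphi$,
testing against $f_\varphi$ and using \eqref{eq:ratio} gives
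$\Delta_t^N(\varphi)\to0$. This completes the induction.

If $\Q_t$ has a density, its distribution function is continuous, and weak
convergence implies uniform convergence of the distribution functions
\citep[Lemma 2.11]{vdV}. By inclusion--exclusion, the error on any box
$\prod_i(a_i,b_i]\subset\R^d$ is at most $2^d$ times their uniform distance.
Closed boxes are decreasing limits of such boxes, so the same bound holds for
$\|\Qh_t^N-\Q_t\|_{\mathrm E}$.\qed

\subsection{Square integrable functions: proof of Theorem~\ref{thm:L2}}\label{app:L2}

This proof shortens that of GC's Theorem~6, from which we take the idea of
establishing \eqref{eq:lower} and \eqref{eq:dom} below.

First, there is an $N_0$ such that, for $N\geq N_0$,
\begin{equation}\label{eq:lower}
\ell_t^N\geq\ell_t/2\quad\text{for all }t\in0{:}T,\text{ almost surely}.
\end{equation}
Otherwise we could choose, for every $N$, a realisation of the point sets with
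discrepancies at most $\epsilon_N$, in such a way that one of these inequalities
fails for infinitely many $N$. This would contradict Theorem~\ref{thm:cons}.

Fix $N\geq N_0$. We prove \eqref{eq:L2} by induction on $t$, together with
\begin{equation}\label{eq:dom}
\E[\Qh_t^N(\psi)]\leq2^{t+1}\Q_t(\psi)\quad\text{for all Borel }\psi:\setX\to[0,\infty].
\end{equation}
Both hold at time $-1$, with $c_{-1}=0$. Assume that they hold at time $t-1$.
Each $\bu_t^n$ is uniform and independent of $\Phi_t^N$, so for Borel $f\geq0$,
\begin{equation}\label{eq:dom2}
\E[\nuh_t^N(f)]=\E[\nu_t^N(f)]\leq2^t\nu_t(f).
\end{equation}
By \eqref{eq:lower},
$\Qh_t^N(\psi)\leq(2/\ell_t)\,\nuh_t^N(g_t\cdot(\psi\circ\Gamma_t))$. Together with
\eqref{eq:dom2} and \eqref{eq:target}, this gives \eqref{eq:dom} at time $t$.

Now let $\varphi\in L_2(\Q_t)$ and $f=f_\varphi$. By \eqref{eq:target},
\[
\nu_t(f^2)\leq\|G_t\|_\infty\,\ell_t\,\Q_t(\varphi^2)<\infty.
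\]
Hence $\bar f$ is defined outside a $\Q_{t-1}$-null set. That set is almost surely
$\Qh_{t-1}^N$-null by \eqref{eq:dom}, and we put $\bar f=0$ on it. Jensen's
inequality gives $\Q_{t-1}(\bar f^{\,2})\leq\nu_t(f^2)$. Therefore
\begin{align*}
\frac{\ell_t}{2}\,\|\Delta_t^N(\varphi)\|_2
&\leq\|e_t^N(f)\|_2+\|\Delta_{t-1}^N(\bar f)\|_2\\
&\leq\big\{(2^tC)^{1/2}+c_{t-1}\big\}\,r(N)^{1/2}\,\nu_t(f^2)^{1/2}.
\end{align*}
The first line uses \eqref{eq:lower}, \eqref{eq:ratio} and \eqref{eq:split}. The
second uses Lemma~\ref{lem:local}, \eqref{eq:dom2} and the inductive hypothesis.
This proves \eqref{eq:L2} with
$c_t=2(\|G_t\|_\infty/\ell_t)^{1/2}\{(2^tC)^{1/2}+c_{t-1}\}$.\qed

\end{document}
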